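# The Price of Heterogeneity in Rényi-Private Federated Learning: Matching Bounds for Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider federated empirical risk minimization over a ball of radius $D$ in $\mathbb R^d$, with $K\ge2$ users, $n$ records per user, and an honest-but-curious parameter server. The losses are convex, $G$-Lipschitz and $L$-smooth, with $L=\infty$ allowed. Gradients of records of the same user differ by at most $\sigma$, while different users may be unrelated. The transcript must satisfy Rényi differential privacy with budget $\alpha\rho$ at every order $\alpha\le\omega$, where $\omega\ge2$. Let $b=n^2\rho/d$. For $b\ge1/K$, $\rho\le d/200$ and sufficiently high dimension, we determine the minimax excess risk over all interactive protocols up to absolute constants, some of which appear in exponents. For $\omega=\infty$ there is a transition at $b=1$. Below it the risk is $GD/\sqrt{Kb}$, and drift control and noise scheduling gain at most a constant factor. Above it, for $d\ge\mathrm{poly}(Kb)$, the risk is**

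$$\frac{\sigma D}{\sqrt{Kb}}+\frac{GD}{\sqrt K}e^{-\Theta(b)}+\min\Big\{\frac{LD^2}{Kb^2},\frac{GD}{\sqrt K\,b}\Big\}.$$

**It is attained by an accelerated scheme whose noise follows the size of the drift-corrected gradients. For finite $\omega$ and $n^2\rho\gtrsim\log(Kn)$, the term in $\sigma$ is unchanged, while $b$ is replaced by $be^{\Theta(n/\omega)}$ in the rest of the risk and in the dimension requirement.**

***Index Terms*—Federated learning, Rényi differential privacy, data heterogeneity, control variates, minimax lower bounds.**

## I. Introduction

In federated learning (FL) [1], users train a common model through a parameter server (PS) while keeping their data. The records of one user often resemble each other much more than they resemble those of other users. Local gradients then disagree even at the global optimum. SCAFFOLD [2] corrects the resulting drift with control variates, so that its statistical error is governed by the variation of gradients within a user.

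Differential privacy (DP) appears to undo this gain. The usual perturbation is calibrated to a bound on the whole gradient, including the large part that all records of a user share. Chang, Seif and Tandon [3] and Noble, Bellet and Dieuleveut [4] analyzed private versions of SCAFFOLD. The authors of [3] reduce the noise during training, expecting gradients to become small, and they ask what can be gained in the medium and low privacy regimes. This raises a question about all protocols: for which privacy budgets can the cost of heterogeneity be removed, and how much of it must remain?

When nothing is assumed about the records within a user, the optimal privacy term is known. In our notation it is $GD\sqrt d/(n\sqrt{K\rho})$, as shown, up to logarithms and under approximate DP, by Lowy and Razaviyayn [5] and Gao et al. [6]. This rate does not distinguish variation within users from variation across users. For mean estimation, concentrated data can be exploited by iterative recentering [7] or by filtering outliers [8]. For optimization, clipping gradient differences [9] and adapting the clipping radius [10] reduce the noise, but these results have no converse in terms of heterogeneity.

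Local privacy is closely related to limited communication [11], and gradient differences are also used for compression [12], [13]. Accelerated lower bounds are known for finite-sum oracle algorithms [14] and for linear-span algorithms with unbiased compression [13]. They do not apply to a private user, who may send any sufficiently randomized function of its dataset. The unconditional communication bounds of [15] do not capture the effect of ill-conditioning.

**Main Contributions:** We show that, for convex losses in high dimension and under the conditions in the abstract, the minimax risk has two parts. The first is the usual privacy term, with $G$ replaced by the within-user spread $\sigma$. The second is an explicit function of the information per coordinate that a user can reveal about its whole dataset. We give a drift-controlled scheme with time-varying noise that attains both parts. We prove a matching converse that allows arbitrary messages, local computation, user sampling and numbers of rounds. In particular, under concentrated DP the cost of heterogeneity decays exponentially in $n^2\rho/d$ for linear losses, but only polynomially for curved losses.

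## II. System Model & Problem Statement

User $k\in[K]$, $K\ge2$, holds records $z_{k,1},\dots,z_{k,n}$. A record $z$ specifies a loss $f(\cdot;z)$, which may be any convex, $G$-Lipschitz, $L$-smooth function on $\mathbb R^d$. Here $d\ge2$ and $0\le L\le\infty$. The goal is to minimize

$$F(w)=\frac1K\sum_{k=1}^Kf_k(w),\qquad f_k(w)=\frac1n\sum_{i=1}^nf(w;z_{k,i}),$$

over $\mathcal W=\{w:\|w\|\le D\}$. Let $w^*$ be a minimizer and $F^*=F(w^*)$.

**Definition 1.** *(Coherent data) Fix $0\le\sigma\le2G$. Records $z,z'$ are similar if $f(\cdot;z)-f(\cdot;z')$ is $\sigma$-Lipschitz. The data are $\sigma$-coherent if any two records of the same user are similar.*

This is a uniform version of the within-user variance bound of [2], [3], and is stronger than that bound. It imposes no relation between users.

A protocol has an arbitrary finite number of steps. At each step one party, determined by the past, posts a message. A user's message depends on the past, its dataset and its private randomness. A message of the PS depends on the past and its own randomness. The transcript $\Pi$ contains all messages, including the output $\hat w\in\mathcal W$.

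**Definition 2.** *($(\rho,\omega)$-privacy) Let $2\le\omega\le\infty$. A protocol is $(\rho,\omega)$-private if, whenever one record of one user is replaced, the two transcripts satisfy $D_\alpha(\Pi\|\Pi')\le\alpha\rho$ for all finite $\alpha\in(1,\omega]$. Here $D_\alpha$ is the Rényi divergence.*

This is the form of the Rényi DP [16] bounds in [3]. It is truncated concentrated DP [18], and for $\omega=\infty$ it is zero-concentrated DP [17]. Privacy is required for all datasets, coherent or not. Adding $\mathcal N(0,\nu^2I)$ to a statistic of sensitivity $\Delta$ costs $\Delta^2/(2\nu^2)$ at all orders, and costs add under adaptive composition [17].

**Definition 3.** *(Minimax risk) $\mathcal E^*$ is the infimum over $(\rho,\omega)$-private protocols of the supremum over $\sigma$-coherent data of $\mathbb EF(\hat w)-F^*$.*

Throughout, $b=n^2\rho/d$. We assume $b\ge1/K$, the range in which the usual rate $GD/\sqrt{Kb}$ is nontrivial. Define

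$$\Psi(B)=\begin{cases}\dfrac{GD}{\sqrt{KB}},&0<B\le1,\\[2mm]\dfrac{GD}{\sqrt K}e^{-B}+\min\Big\{\dfrac{LD^2}{KB^2},\dfrac{GD}{\sqrt K\,B}\Big\},&B>1.\end{cases}\tag{1}$$

The symbols $c,C,C_0,C_1,C_2$ denote positive absolute constants. Logarithms are natural. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The map $\mathrm{clip}_r$ is the projection onto the ball of radius $r$.

## III. Main Results & Discussions

We describe the scheme, state its privacy and convergence guarantees, and then give the converse. The proofs are in the appendices.

The scheme has a gain parameter $A$. We call $A$ *admissible* if $A=1$, or if

$$1<A\le e^{\lfloor n/(100\omega)\rfloor}\quad\text{and}\quad n^2\rho\ge C_0\log(Kn),\tag{2}$$

where $C_0$ is sufficiently large. Set $B=Ab$, $\theta=10^{-5}$, $B_0=1200/\theta$, $J=\lfloor B/B_0\rfloor$, and

$$s=2\sigma\sqrt A+2^{-J/2}G,\qquad\Gamma=\log(eKB)+\min\{B,\log(1+G/\sigma)\},$$

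$$\lambda=\min\{L,\;G\sqrt K\max(B,1)/D\},\qquad\beta=\lambda+s\sqrt{KJ^3}/D.$$

If $L>\lambda$, gradients are taken of the Moreau envelopes $\min_v\{f(v;z)+\frac\lambda2\|v-w\|^2\}$ in place of the losses.

**Record weights:** Let $N_i$ be the number of the user's records that are similar to its $i$-th record, including that record itself. Put

$$v_i=\max\{2N_i/n-1,0\},\qquad W=\sum_iv_i,\qquad\mu(\phi_i)=\frac{\sum_iv_i\phi_i}{\max\{W,n/2\}}.$$

On coherent data, $\mu$ is the ordinary average. These weights are a variant of FriendlyCore [8].

**Initial test:** This step is used only if $A>1$. Let $m=\lfloor n/30\rfloor$ and define

$$q_\ell=\Pr[\mathcal N(0,1)>\ell\sqrt\rho]\ \ (0\le\ell\le m),\qquad q_{\ell+1}=q_\ell^{1+1/(2\omega)}\ \ (m\le\ell<2m),\qquad q_{-\ell}=1-q_\ell.$$

A user agrees to participate with probability $q_\ell$, where $\ell=\min\{\lfloor(n-W)/3\rfloor,4m\}-2m$. This is a propose-test-release step [19]. The use of doubly exponential tails at bounded Rényi orders comes from [18].

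**Time-varying noise:** Given a query $y$ and its control variate $c_k$, user $k$ forms $x_i=\nabla f(y;z_{k,i})-c_k$ and releases

$$\hat\ell=\mu\big(\log(1+\|x_i\|/s)\big)+\mathcal N(0,\theta K\Gamma^2/d),\qquad r=s\,e^{2+\max(\hat\ell,0)},$$

$$\hat g_k=c_k+\mu(\mathrm{clip}_rx_i)+\mathcal N\big(0,(\theta Kr^2/d)I\big).\tag{3}$$

The noise thus follows the drift-corrected gradient, down to a floor set by $s$. The uncorrected local gradients need not shrink.

> **Algorithm 1** Private accelerated drift control
>
> 1. If $A>1$, run the initial test. If any user declines, output $0$ and stop.
> 2. Set $\tilde w=u_0=0$ and $c_k=0$ for all $k$.
> 3. Run $2J+1$ epochs. Use $a=1$ in the first, $a=1/2$ in the next $J$, and $a=2/(j+3)$, $j=1,\dots,J$, in the last $J$. In each epoch:
>    - For $t=0,\dots,K-1$, broadcast $y_t=(1-a)\tilde w+au_t$, collect $\hat g_{k,t}$ from (3), and set $u_{t+1}=\mathrm{clip}_D\big(u_t-\frac1{4\beta aK}\sum_k\hat g_{k,t}\big)$ and $w_{t+1}=(1-a)\tilde w+au_{t+1}$.
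>    - Update $\tilde w\leftarrow\frac1K\sum_tw_{t+1}$, $\;c_k\leftarrow\mathrm{clip}_G\big(\frac1K\sum_t\hat g_{k,t}\big)$, and $u_0\leftarrow u_K$.
> 4. Output $\hat w=\tilde w$.
>
> *Plain variant, used when $B<B_0$:* run only the first epoch, omit $\hat\ell$, and use the fixed values $r=G+2\sigma\sqrt A$, $\theta=196/B$ and $\beta=\lambda+r\sqrt{\theta K}/D$.

As in SCAFFOLD, a control variate is an average of recent noisy gradients. The epoch structure is adapted from accelerated variance reduction [20], [21], [22].

### A. Privacy Analysis

**Theorem 1.** *For every admissible $A$, Algorithm 1 is $(\rho,\omega)$-private.*

The training phase costs $A\rho/2$ on arbitrary datasets, but only $\rho/2$ on nearly coherent ones. The initial test makes the expensive case rare enough for all orders up to $\omega$.

### B. Convergence Analysis

**Theorem 2.** *Let $A$ be admissible and $B=Ab$. If $B\ge B_0$, assume $d\ge K\Gamma^3$. On $\sigma$-coherent data, Algorithm 1 uses $O(K\max(B,1))$ rounds and satisfies*

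$$\mathbb EF(\hat w)-F^*\le C\Big(\frac{\sigma D}{\sqrt{Kb}}+\Psi(cB)\Big).$$

### C. Converse

**Theorem 3.** *Let $B^+=4be^{2n/\omega}$.*

*(i) If $\rho\le d/200$, then $\mathcal E^*\ge c\,\sigma D/\sqrt{Kb}$.*

*(ii) If $B^+\le1$ or $d\ge C(KB^+)^{67}$, then $\mathcal E^*\ge c\,\Psi(B^+)$, even for $\sigma=0$. The dimension condition is needed only for the term $\min\{\cdot,\cdot\}$ in (1).*

Take the largest $A$ allowed by (2). When the hypotheses of Theorems 2 and 3 hold, they give

$$c\Big(\frac{\sigma D}{\sqrt{Kb}}+\Psi\big(4be^{2n/\omega}\big)\Big)\le\mathcal E^*\le C\Big(\frac{\sigma D}{\sqrt{Kb}}+\Psi\big(cbe^{\lfloor n/(100\omega)\rfloor}\big)\Big).\tag{4}$$

The main step of the converse is the following statement, in which privacy plays no role.

**Theorem 4.** *Let $B\ge1$, let $K\ge2$ divide $d$, and let $d\ge C(KB)^{67}$. Let the users hold independent, uniformly random orthogonal projections $P_1,\dots,P_K$ of rank $d/K$. If a protocol satisfies $I(P_1,\dots,P_K;\Pi)\le KBd$, then with probability at least $3/4$ its output obeys*

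$$\langle e_1,\hat w\rangle\le C_1\sqrt{B/K}\,\sum_{k=1}^K\|P_k\hat w\|.$$

We now specialize the bounds.

**Corollary 1.** *Let $\omega=\infty$.*

*(i) If $1/K\le b\le1$, then $\mathcal E^*=\Theta(GD/\sqrt{Kb})$ for all $\sigma$, $L$ and $d\ge2$.*

*(ii) If $b>1$, $\rho\le d/200$ and $d\ge C(Kb)^{67}$, then*

$$\mathcal E^*=\Theta\Big(\frac{\sigma D\sqrt d}{n\sqrt{K\rho}}+\frac{GD}{\sqrt K}e^{-\Theta(n^2\rho/d)}+\min\Big\{\frac{LD^2d^2}{Kn^4\rho^2},\frac{GDd}{\sqrt K\,n^2\rho}\Big\}\Big).$$

Both parts follow from Theorems 2 and 3 with $A=1$. In case (i) the plain variant is optimal, and it has constant noise and no control variates. In case (ii) the improvement over $GD/\sqrt{Kb}$ is unbounded as $b$ and $G/\sigma$ grow. The last term is a cost of optimization that has no counterpart for linear losses.

**Corollary 2.** *Let $\sigma>0$ and $\rho\le d/200$. If $n\ge C\omega\log(4G/\sigma)$, $n^2\rho\ge C_0\log(Kn)$ and $d\ge CK\log^3(4KbG/\sigma)$, then $\mathcal E^*=\Theta(\sigma D/\sqrt{Kb})$.*

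To see this, take $A=(2G/\sigma)^2$ and use $\Psi(B)\le2GD/\sqrt{KB}$. The largest certified Rényi order therefore affects what is achievable. For bounded $\omega$, heterogeneity can be free even when $b\le1$, where it has its full cost for $\omega=\infty$.

## IV. Conclusion

We determined, for coherent convex losses in high dimension, how much drift control and time-varying noise can achieve under Rényi privacy. Several limitations remain. The polynomial term of the converse needs a very high dimension, and we did not optimize the exponent $67$. The constants in the exponents of (4) do not match. The scheme uses all users in every round and is not designed to minimize rounds or computation. Population risk, and a variance bound in place of coherence, are natural next cases.

## Appendix A: Proof of Theorem 1

Auxiliary symbols are local to each appendix. Here primes refer to a dataset in which record $i_0$ of one user has been replaced.

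Moreau envelopes are convex, $G$-Lipschitz and $\lambda$-smooth, and lie within $G^2/(2\lambda)$ of the losses. They also preserve similarity. Indeed, for similar records the two proximal points $v,v'$ at $w$ satisfy $\lambda\|v-v'\|^2\le\sigma\|v-v'\|$ by strong convexity, and the gradients are $\lambda(w-v)$ and $\lambda(w-v')$.

**Lemma 1.** *We have $|W-W'|\le3$, and $\|\mu(\phi)-\mu'(\phi)\|\le14\sup\|\phi\|/n$ for every function $\phi$ of a record. If $n\ge8$, $W,W'\ge n/2$, and $\phi$ is a $1$-Lipschitz function of the record's gradient at a fixed point, then $\|\mu(\phi)-\mu'(\phi)\|\le28\sigma/n$.*

*Proof.* For $i\ne i_0$ we have $|v_i-v_i'|\le2/n$. Hence $|W-W'|\le3$, and the measures $\sum_iv_i\delta_{z_i}$ and $\sum_iv_i'\delta_{z_i'}$ differ by at most $4$ in $\ell_1$. After normalization they differ by at most $(4+3)/(n/2)=14/n$. This proves the first claim.

In the second case both normalized measures are probability measures. Since $\sum_{i\ne i_0}\min(v_i,v_i')\ge W-3>0$, some record $z_*$ has positive weight in both. Two records of positive weight in one dataset are each similar to more than $n/2$ records, and hence to a common one. So $\|\phi(z)-\phi(z_*)\|\le2\sigma$ on both supports. Apply the $\ell_1$ bound to $\phi-\phi(z_*)$. ∎

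**Lemma 2.** *Under (2), $D_\alpha(\mathrm{Ber}(q_\ell)\|\mathrm{Ber}(q_{\ell'}))\le\alpha\rho/2$ whenever $|\ell-\ell'|\le1$ and $\alpha\le\omega$. Also $m\ge n/36\ge2\omega$ and $q_{2m}\le e^{-m^2\rho A/2}$.*

*Proof.* Since $n\ge100\omega\ge200$, we have $m\ge n/36\ge2\omega$. The last claim follows from $q_m\le e^{-m^2\rho/2}$ and $(1+\frac1{2\omega})^m\ge e^{0.4m/\omega}\ge A$.

For $|\ell|,|\ell'|\le m$, the divergence bound follows by post-processing the Gaussian mechanism. By symmetry it remains to compare $q_\ell$ and $q_{\ell+1}$, in either order, for $\ell\ge m$. Write $q_\ell=e^{-u}\le1/2$ and $\delta=u/(2\omega)$. The two log-likelihood ratios have absolute values $\delta$ and at most $2e^{-u}\delta\le\delta$. Integrating the derivative in $x$ gives

$$e^{\alpha x}-1-\alpha(e^x-1)\le\tfrac12\alpha(\alpha-1)x^2e^{\alpha|x|}.$$

Apply this to the log-likelihood ratio and average under the second distribution:

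$$e^{(\alpha-1)D_\alpha}-1\le\tfrac12\alpha(\alpha-1)e^{u/2}\delta^2(e^{-u}+4e^{-2u})\le\tfrac12\alpha(\alpha-1)u^2e^{-u/2}.$$

Since $u\ge m^2\rho/2$ and $C_0$ is large, $u^2e^{-u/2}\le n^{-2}\le\rho$. ∎

*Proof of Theorem 1.* Queries and control variates are functions of the past transcript. We have $\|x_i\|\le2G$ and, when $B\ge B_0$, $\log(1+2G/s)\le\Gamma$. By Lemma 1, each of the two releases in (3) costs at most $98d/(\theta Kn^2)$. The training phase therefore costs at most

$$\frac{196(2J+1)d}{\theta n^2}\le\frac{Bd}{2n^2}=\frac{A\rho}2.$$

The plain variant costs at most $98d/(\theta n^2)=A\rho/2$ as well. This settles the case $A=1$.

Let $A>1$, and suppose $W,W'\ge n/2$. The sensitivities are then at most $28\sigma/(ns)$ and $28\sigma/n$. Since $r,s\ge2\sigma\sqrt A$ and $\Gamma\ge1$, these are smaller than the previous bounds by a factor of at least $\sqrt A$. Training costs $\rho/2$, and the test costs $\rho/2$ by Lemma 2.

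Otherwise one of $W,W'$ is below $n/2$, and both datasets have level $2m$. Then

$$e^{(\alpha-1)D_\alpha(\Pi\|\Pi')}\le1+q_{2m}\big(e^{\alpha(\alpha-1)A\rho/2}-1\big)\le1+\tfrac12\alpha(\alpha-1)\rho\cdot Ae^{-(m^2-\omega^2)\rho A/2}.$$

The last factor is at most $1$, because $m\ge2\omega$ and $m^2\rho\ge3$. ∎

## Appendix B: Proof of Theorem 2

On coherent data all weights equal $1$. If $L>\lambda$, smoothing changes the excess risk by at most $G^2/(2\lambda)=\lambda D^2/(2K\max(B,1)^2)\le C\Psi(cB)$. We may thus assume that the losses are $\lambda$-smooth.

The excess risk is always at most $2GD$. When $A>1$, some user declines with probability at most $Kq_{2m}\le K^{-1}e^{-cB}$, by Lemma 2, (2) and $n^2\rho A=Bd$. This contributes at most $C\Psi(cB)$. Assume from now on that all users participate, and first let $B\ge B_0$.

**Removing the clipping.** Let $\bar x=\nabla f_k(y)-c_k$. Since $\sigma\le s/2$, the numbers $\log(1+\|x_i\|/s)$ and $\log(1+\|\bar x\|/s)$ are all within $1/2$ of each other. So no $x_i$ is clipped unless the scalar noise in $\hat\ell$ is below $-1$.

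That noise has variance at most $\theta/\Gamma$. The event therefore has probability at most $e^{-4\Gamma}\le(KB)^{-4}s/G$. There are at most $K^2B$ such releases. At a cost of $2sD/\sqrt{KB}$ in the risk, we may analyze the run in which $\mathrm{clip}_r$ is omitted.

In that run $\hat g_{k,t}=\nabla f_k(y_t)+\xi_{k,t}$. Given the past, the $\xi_{k,t}$ are centered and independent across users. A centered Gaussian $X$ of variance at most one has $\mathbb Ee^{2|X|}\le2e^2$, so $\mathbb Er^2\le4e^7(s^2+\|\bar x\|^2)$. Hence

$$\mathbb E\|\xi_{k,t}\|^2\le\frac K{18}\big(s^2+\mathbb E\|\nabla f_k(y_t)-c_k\|^2\big).\tag{5}$$

**One epoch.** Let $\mathcal B(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Convexity and $\beta$-smoothness of each $f_k$ give

$$\operatorname{avg}_k\|\nabla f_k(x)-\nabla f_k(y)\|^2\le2\beta\,\mathcal B(x,y).\tag{6}$$

At the start of an epoch define

$$\Delta=\mathbb EF(\tilde w)-F^*,\quad H=\operatorname{avg}_k\mathbb E\|c_k-\nabla f_k(\tilde w)\|^2,\quad\Phi=\Delta+\frac H{6\beta}.$$

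A superscript $+$ denotes the value at the end of the epoch. Also put

$$R_t=\mathbb E\|u_t-w^*\|^2,\quad\bar{\mathcal B}=\operatorname{avg}_t\mathbb E\,\mathcal B(\tilde w,y_t),\quad V=s^2+\operatorname{avg}_{k,t}\mathbb E\|\nabla f_k(y_t)-c_k\|^2.$$

Let $\xi_t=\operatorname{avg}_k\xi_{k,t}$. By (5) and orthogonality, both $\operatorname{avg}_t\mathbb E\|\xi_t\|^2$ and $\operatorname{avg}_k\mathbb E\|\operatorname{avg}_t\xi_{k,t}\|^2$ are at most $V/18$.

We have $w_{t+1}-y_t=a(u_{t+1}-u_t)$ and $a(w^*-u_t)=a(w^*-y_t)+(1-a)(\tilde w-y_t)$. Smoothness and convexity give

$$F(w_{t+1})\le(1-a)\big(F(\tilde w)-\mathcal B(\tilde w,y_t)\big)+aF^*+a\langle\nabla F(y_t),u_{t+1}-w^*\rangle+\tfrac\beta2\|w_{t+1}-y_t\|^2.$$

The projection step gives

$$a\langle\nabla F(y_t)+\xi_t,u_{t+1}-w^*\rangle\le2\beta a^2\big(\|u_t-w^*\|^2-\|u_{t+1}-w^*\|^2\big)-2\beta\|w_{t+1}-y_t\|^2.$$

Now use $\mathbb E\langle\xi_t,u_t-w^*\rangle=0$ and $-\langle\xi_t,w_{t+1}-y_t\rangle\le\beta\|w_{t+1}-y_t\|^2+\|\xi_t\|^2/(4\beta)$. Averaging over $t$ yields

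$$\begin{aligned}\operatorname{avg}_t\mathbb EF(w_{t+1})-F^*\le{}&(1-a)(\Delta-\bar{\mathcal B})+\frac{2\beta a^2}K(R_0-R_K)\\&-\frac\beta2\operatorname{avg}_t\mathbb E\|w_{t+1}-y_t\|^2+\frac{\operatorname{avg}_t\mathbb E\|\xi_t\|^2}{4\beta}.\end{aligned}\tag{7}$$

The map $\mathrm{clip}_G$ can only reduce the error of the new control variate. Before clipping, this error is the sum of the time averages of $\xi_{k,t}$, of $\nabla f_k(y_t)-\nabla f_k(w_{t+1})$, and of $\nabla f_k(w_{t+1})-\nabla f_k(\tilde w^+)$. Since $\tilde w^+$ is the average of the $w_{t+1}$, (6) gives

$$H^+\le\frac V6+3\beta^2\operatorname{avg}_t\mathbb E\|w_{t+1}-y_t\|^2+6\beta\big(\operatorname{avg}_t\mathbb EF(w_{t+1})-\mathbb EF(\tilde w^+)\big).$$

Divide by $6\beta$ and add (7):

$$\Phi^+\le(1-a)(\Delta-\bar{\mathcal B})+\frac{2\beta a^2}K(R_0-R_K)+\frac V{24\beta}.\tag{8}$$

By (6), $V\le s^2+4\beta\bar{\mathcal B}+2H$. For $a\le1/2$ we conclude that

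$$\Phi^+\le(1-a)\Phi+\frac{2\beta a^2}K(R_0-R_K)+\frac{s^2}{24\beta}.\tag{9}$$

**All epochs.** In the first epoch, (8) applies with $a=1$ and $V\le s^2+G^2$. Apply (9) to the next $J$ epochs, using $R_0\le4D^2$ and $2^{-J}G^2\le s^2$. This gives $\Phi\le C(\beta D^2/K+s^2/\beta)$.

For $a_j=2/(j+3)$ we have $(1-a_j)/a_j^2\le1/a_{j-1}^2$. Dividing (9) by $a_j^2$ and summing over the last $J$ epochs gives

$$\mathbb EF(\hat w)-F^*\le C\Big(\frac{\beta D^2}{KJ^2}+\frac{Js^2}\beta\Big)\le C\Big(\frac{\lambda D^2}{KJ^2}+\frac{sD}{\sqrt{KJ}}\Big).$$

Since $J\ge B/(2B_0)$ and $A/B=1/b$, this is the claimed bound.

**The plain variant.** Here no gradient is clipped and $\mathbb E\|\xi_t\|^2=\theta r^2$. Inequality (7) with $a=1$ bounds the risk by

$$\frac{8\beta D^2}K+\frac{\theta r^2}{4\beta}\le C\Big(\frac{GD}{\sqrt{KB}}+\frac{\sigma D}{\sqrt{Kb}}\Big).$$

This proves the theorem for $B<B_0$. ∎

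## Appendix C: Proof of Theorem 4

We show that the directions revealed by a protocol can be ordered in time and assigned to users. In this order, the unassigned parts of the projections sum, approximately, to a multiple of $I+N$, where $N$ is a strictly triangular near-contraction. The information budget bounds the Frobenius norm of $N$, and hence the inverse of $I+N$.

We use the standard *product property* of protocols. Independent inputs remain independent given any prefix of the transcript, and a message changes the conditional law of its sender's input only. To see this, count private randomness as part of the input, so that each message is a function of the past and of one input. The same holds for independent groups of users.

Put $p=1/K$, $\bar P_k=P_k-pI$, $\Lambda=KB$ and $h=6000B$. Define

$$\eta=\frac1{400Kh},\quad S_0=\frac{680\Lambda}{\eta^2},\quad\kappa=\frac\eta{2\sqrt{S_0}},\quad\zeta^2=\frac{\kappa^3}{4K},\quad m_0=\Big\lceil\frac{340\Lambda}{\zeta^2}\Big\rceil,\quad\tau^2=\frac{\zeta^4}{80K^2m_0^5}.$$

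Then $\tau^{-2}\le C\Lambda^{66.5}$. The hypothesis on $d$ therefore ensures $d\ge32\tau^{-2}\log(4/\tau)$.

**Lemma 3.** *Let $\nu_0$ be the uniform law on projections of rank $pd$, and let $\nu\ll\nu_0$ have mean $M$. Then*

$$\mathrm{KL}(\nu\|\nu_0)\ge\frac d2\|M^{1/2}-\sqrt p\,I\|_F^2\ge\frac d8\|M-pI\|_F^2.$$

*Proof.* Realize $P\sim\nu_0$ as the projection onto the row space of a $pd\times d$ standard Gaussian matrix $\Xi$. By symmetry $\mathbb E[\Xi^\top\Xi\mid P]=dP$. For symmetric $X\prec I/2$, Jensen's inequality gives $\mathbb Ee^{d\operatorname{tr}(XP)}\le\det(I-2X)^{-pd/2}$.

Apply the Donsker–Varadhan inequality with $I-2X=pM^{-1}$. If $t_i$ are the eigenvalues of $M/p$, then

$$\mathrm{KL}(\nu\|\nu_0)\ge\frac{pd}2\sum_i(t_i-1-\log t_i)\ge\frac{pd}2\sum_i(\sqrt{t_i}-1)^2.$$

The second inequality of the lemma follows from $0\preceq M\preceq I$. ∎

### Step 1: Making the posteriors concentrated

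We add messages to the protocol, in the manner of correlation rounding [23]. After user $k$ speaks, suppose some unit vectors $x,y$ have $\operatorname{Var}(x^\top P_ky)>\tau^2$ given the current transcript. Take the first such pair in a fixed countable dense set. User $k$ announces $x^\top P_ky$, rounded to the nearest multiple of $\tau$. This is repeated until no such pair exists. The original protocol ignores these announcements. Under the prior all these variances are at most $1/d\le\tau^2$.

Let $Q$ be the number of announcements. Consider the protocol that makes only the first $q$ of them, and put $Q_q=\min(Q,q)$. Given $\Pi$, the announcements form a word of a prefix-free code over at most $4/\tau$ symbols. The information revealed is thus at most $\Lambda d+\mathbb EQ_q\log(4/\tau)$.

An announcement leaves variance at most $\tau^2/4$. It therefore moves the posterior mean of $P_k$ by at least $3\tau^2/4$ in expected squared Frobenius norm. Posterior means are martingales, so Lemma 3 and independence give

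$$\tfrac34\tau^2\,\mathbb EQ_q\le8\Lambda+\tfrac8d\,\mathbb EQ_q\log(4/\tau).$$

Hence $\mathbb EQ_q\le16\Lambda/\tau^2$ for every $q$. So $Q$ is almost surely finite, and the full augmented transcript reveals at most $2\Lambda d$ nats.

Let $\mathcal F_t$ be the augmented transcript after the $t$-th original message and its announcements. Put $\Delta_k(t)=\mathbb E[\bar P_k\mid\mathcal F_t]$, and let $M_k$ be the final posterior mean of $P_k$. We have shown that

$$\operatorname{Var}(x^\top P_ky\mid\mathcal F_t)\le\tau^2\quad\text{for all }k,t\text{ and unit }x,y,\tag{10}$$

$$\mathbb E\sum_k\|M_k^{1/2}-\sqrt p\,I\|_F^2\le4\Lambda,\qquad\mathbb E\sum_k\|M_k-pI\|_F^2\le16\Lambda.\tag{11}$$

### Step 2: Checkpoints

Let $t_0=0$. Let $t_i$ be the first time at which $\|\Delta_k(t_i)-\Delta_k(t_{i-1})\|_F>\zeta$ for some $k$, or the final time if there is none. Let $t_m$ be the final time. Between consecutive checkpoints, all users but one move by at most $\zeta$.

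Let $E_0=\operatorname{span}(e_1)$. Obtain $E_i$ from $E_{i-1}$ by adding, for every $k$, the eigenvectors of $\Delta_k(t_i)$ whose eigenvalues exceed $\zeta$ in absolute value. When $i=m$, also add $\hat w$. The projection $U_i$ onto $E_i$ is $\mathcal F_{t_i}$-measurable, and

$$\|(I-U_i)\Delta_k(t_i)\|\le\zeta.\tag{12}$$

We also mark some checkpoints. Index $0$ is marked. The next mark is the first index at which some $\Delta_k$ has moved by more than $\eta$ in Frobenius norm since the previous mark, or $m$ if there is none.

By (11) and orthogonality of martingale increments,

- $\mathbb Em\le17\Lambda/\zeta^2$;
- the expected number of positive marks is at most $17\Lambda/\eta^2$;
- $\mathbb E\dim E_{\min(m,m_0)}\le17\Lambda m_0/\zeta^2$.

Four applications of Markov's inequality show that, with probability at least $4/5$,

$$m\le m_0,\quad\dim E_m\le m_0^2,\quad\#\{\text{positive marks}\}\le S_0/2,\quad\sum_k\|M_k^{1/2}-\sqrt p\,I\|_F^2\le80\Lambda.\tag{13}$$

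We further require, for all $i\le m$ and $k\ne l$,

$$\|U_i(\bar P_k-\Delta_k(t_i))U_i\|_F\le\zeta^2,\qquad\|U_i\bar P_k(I-U_i)\bar P_lU_i\|\le2\zeta^2.\tag{14}$$

Condition on $\mathcal F_{t_i}$ with $\dim E_i\le m_0^2$, and use an orthonormal basis of $E_i$. By (10), the entries of the first matrix are centered with variance at most $\tau^2$.

By the product property and (12), the mean of the second matrix has norm at most $\zeta^2$. Each of its entries is the inner product of two independent vectors of norm at most $1$ and covariance at most $\tau^2I$. So each entry has variance at most $2\tau^2$.

Apply Markov's inequality to the squared Frobenius deviations and sum over $i\le m_0$ and over users. The probability that (13) holds and (14) fails is at most $(m_0+1)\,2K^2m_0^4\tau^2/\zeta^4\le1/20$.

Thus (13) and (14) hold together with probability at least $3/4$. The rest of the proof is deterministic.

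### Step 3: Assigning directions to users

Keep only the marked indices and their immediate predecessors. Relabel them $0,\dots,S$, where $S\le S_0$. Each segment $s\ge1$ between kept indices has one of two types:

- *Quiet:* every $\Delta_k$ moves by at most $\eta$.
- *Solo:* every $\Delta_k$, except that of one user $k_s$, moves by at most $\zeta$.

Put $U_{-1}=0$, $Y_s=U_s-U_{s-1}$ and $U=U_S$. If $\Delta_k$ moves by at most $\epsilon$ in segment $s$, then (12) and (14) give

$$\|Y_s\bar P_kU_s\|\le\zeta^2+\epsilon+\zeta.\tag{15}$$

We claim that each $Y_s$ is a sum of mutually orthogonal projections $Y_{s,1},\dots,Y_{s,K}$ such that $Z_{s,k}=Y_s-Y_{s,k}$ satisfies

$$\|Z_{s,k}\bar P_kU_{s-1}\|\le2\kappa,\qquad\|Z_{s,k}\bar P_kY_s\|\le2\eta.\tag{16}$$

For $s=0$, take $Y_{0,1}=Y_0$ and use (14). For a solo segment, take $Y_{s,k_s}=Y_s$ and use (15) with $3\zeta\le2\kappa\le2\eta$.

For a quiet segment, the second bound in (16) follows from (15) for any splitting. For the first, put $C_k=Y_s\bar P_kU_{s-1}$. Writing $Y_s=(I-U_{s-1})-(I-U_s)$ and using (14) twice gives $\|C_k^\top C_l\|\le4\zeta^2$ for $k\ne l$.

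Let the columns of $V_k$ be the left singular vectors of $C_k$ with singular value above $\kappa$. Then $\|V_k^\top V_l\|\le4\zeta^2/\kappa^2=\kappa/K$. Hence $V=[V_1,\dots,V_K]$ satisfies $\|V^\top V-I\|\le\kappa$. The matrix $\tilde V=V(V^\top V)^{-1/2}$ has orthonormal columns in the range of $Y_s$, and $\|\tilde V-V\|\le\kappa$.

Let $Y_{s,k}$ project onto the $k$-th block of columns of $\tilde V$, and give the rest of the range of $Y_s$ to user $1$. Then

$$\|Z_{s,k}C_k\|\le\|Z_{s,k}V_k\|+\|(I-V_kV_k^\top)C_k\|\le2\kappa.$$

This proves the claim.

### Step 4: A triangular near-contraction

Define

$$Z_k=\sum_sZ_{s,k},\qquad N_k=\sum_sY_{s,k}\bar P_kU_{s-1}Z_k,\qquad W_k=\sum_sZ_{s,k}\bar P_kU_{s-1}.$$

Then $\sum_kZ_k=(K-1)U$ and $Z_kN_k=0$, and the $N_k$ have mutually orthogonal ranges. Splitting $U\bar P_kZ_k$ into lower, diagonal and upper blocks gives

$$U\bar P_kZ_k=N_k+R_k,\qquad R_k=W_kZ_k+\sum_sY_s\bar P_kZ_{s,k}+W_k^\top.\tag{17}$$

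The terms of $W_k$ have orthogonal ranges, and the middle sum is block diagonal. By (16),

$$\|R_k\|\le4\kappa\sqrt{S_0}+2\eta=4\eta=:\delta=\frac1{100Kh}.$$

Multiplying (17) by $Z_k$ on the left shows that

$$Z_kP_kZ_k\preceq(p+\delta)Z_k.\tag{18}$$

Let $N=(1-p)^{-1}\sum_kN_k$, acting on the range of $U$. We need three properties of $N$.

*Operator norm.* Since $\bar P_k^2=(1-2p)P_k+p^2I$, (17) and (18) give

$$\|N_kx\|\le\big(\sqrt{p(1-p)+\delta}+\delta\big)\|Z_kx\|\le\sqrt{p(1-p)}\,(1+2K\delta)\|Z_kx\|.$$

Sum the squares and use $p(K-1)=1-p$. This gives $\|N\|\le1+2K\delta$.

*Frobenius norm.* The matrix $N_k$ consists of some of the blocks of $U\bar P_kZ_k$. By (14) and (18), $\|M_k^{1/2}Z_k\|^2\le p+\delta+\zeta^2\le4p$. Factoring $M_k-pI=(M_k^{1/2}-\sqrt p\,I)(M_k^{1/2}+\sqrt p\,I)$, we get

$$\|N_k\|_F\le\|(M_k-pI)Z_k\|_F+\zeta^2\le3\sqrt p\,\|M_k^{1/2}-\sqrt p\,I\|_F+\zeta^2.$$

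By (13), $\|N\|_F^2\le4(18p\cdot80\Lambda+2K\zeta^4)\le h$.

*Triangularity.* We have $Y_sN=Y_sNU_{s-1}$. With $a_s=\|Y_sN\|_F^2$, this gives $\|Y_sNx\|^2\le a_s\|U_{s-1}x\|^2$. Iterating yields the classical bound for Volterra operators,

$$\|N^j\|^2\le\sum_{s_1<\dots<s_j}a_{s_1}\cdots a_{s_j}\le h^j/j!.$$

### Step 5: A dual certificate

Let $j_0=\lceil11h\rceil\le12h$. Then $\|N^j\|\le2^{-j}$ for $j\ge j_0$, and $(1+2K\delta)^{2j_0}\le2$. Summing the powers gives $\|(I+N)^{-1}\|\le25h$.

The vector $e_1$ admits a better bound, because it is orthogonal to the range of $N$. The partial sums $x_j=\sum_{i<j}(-N)^ie_1$ satisfy $x_{j+1}=e_1-Nx_j$, so

$$\|x_{j+1}\|^2\le1+(1+2K\delta)^2\|x_j\|^2.$$

Thus $\|x_{j_0}\|^2\le24h$. Adding the tail gives $\|(I+N)^{-1}e_1\|\le6\sqrt h$.

By (17), on the range of $U$,

$$\mathcal T:=\sum_kUP_kZ_k=(1-p)(I+N)+\sum_kR_k.$$

Since $(1-p)^{-1}\cdot25h\cdot K\delta\le1/2$, the operator $\mathcal T$ is invertible, and $x=\mathcal T^{-1}e_1$ has norm at most $24\sqrt h$. Finally, $U\hat w=\hat w$, so (18) gives

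$$\langle e_1,\hat w\rangle=\sum_k\langle P_kZ_kx,P_k\hat w\rangle\le24\sqrt{2ph}\sum_k\|P_k\hat w\|.$$

This is the claim, with $C_1=24\sqrt{12000}$. ∎

## Appendix D: Proof of Theorem 3

Put $\bar B=be^{2n/\omega}=B^+/4$.

**Lemma 4.** *Replacing the entire dataset of one user changes the law of $\Pi$ by at most $\bar Bd$ in KL divergence.*

*Proof.* For $t>0$, the Donsker–Varadhan inequality gives

$$\mathrm{KL}(P\|R)\le(1+1/t)\,\mathrm{KL}(P\|Q)+D_{1+t}(Q\|R).$$

Let $\epsilon_j$ be the largest divergence after $j$ replacements, so that $\epsilon_1\le\rho$. With $t=\min(j,\omega-1)$ we get $\epsilon_{j+1}\le(1+1/t)\epsilon_j+(1+t)\rho$. Induction yields $\epsilon_j\le j^2\rho\,e^{j/(\omega-1)}$. Take $j=n$ and use $\omega\ge2$. ∎

If the datasets are determined by independent variables $X_k$, convexity of KL divergence gives $I(X_k;\Pi\mid X_{-k})\le\bar Bd$. Therefore

$$I(X_k;\Pi)\le\bar Bd,\qquad I(X_1,\dots,X_K;\Pi)\le K\bar Bd.\tag{19}$$

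Each bound below holds on average over a random coherent instance, and hence in the worst case.

### 1. The square-root terms

We use a fingerprinting argument [24]. Form $K'=\lfloor K/g\rfloor$ groups of $g$ users. Each group draws an independent $\vartheta$, uniform on $[-1,1]^d$. Each of its users receives $n'$ vectors $X\in\{\pm1\}^d$, whose coordinates are conditionally independent with mean vector $\vartheta$. Let $\bar X$ be the average of a group's vectors, and let $S$ be the sum of the group averages.

**Lemma 5.** *Suppose that replacing one vector changes the law of $\Pi$ by at most $\epsilon$ in KL divergence, and that $gn'^2\epsilon\le d/200$. Then*

$$\mathbb E\big[D\|S\|-\langle S,\hat w\rangle\big]\ge D\sqrt{K'd}/6.$$

*Proof.* Fix a group, and let $N=gn'$ and $\phi=\mathbb E[\bar X\mid\Pi]$. The score of $\vartheta_j$ is $\sum_X(X_j-\vartheta_j)/(1-\vartheta_j^2)$. The posterior mean of $\vartheta$ given the vectors is $N\bar X/(N+2)$. Integration by parts gives

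$$\mathbb E\Big\langle\phi,\sum_X(X-\vartheta)\Big\rangle=2\,\mathbb E\langle\phi,\vartheta\rangle=\frac{2N}{N+2}\mathbb E\|\phi\|^2\ge\frac23\mathbb E\|\phi\|^2.$$

Coordinatewise Pinsker inequalities give $\mathbb E\|\mathbb E[X-\vartheta\mid\Pi,\vartheta]\|^2\le2I(X;\Pi\mid\vartheta)\le2\epsilon$. By the product property, these conditional means are orthogonal in $L^2$ for different users. The left side above is therefore at most $(2gn'^2\epsilon\,\mathbb E\|\phi\|^2)^{1/2}$. Hence $\mathbb E\|\phi\|^2\le\frac92gn'^2\epsilon$.

The vectors $\phi$ of different groups are also orthogonal, so $\mathbb E\langle S,\hat w\rangle\le0.15D\sqrt{K'd}$. Let $Y$ be a sum of $K'$ independent uniform variables on $[-1,1]$. By Jensen's and Hölder's inequalities,

$$\mathbb E\|S\|\ge\sqrt d\,\mathbb E|Y|\ge\sqrt d\,\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt{K'd}}3.\qquad∎$$

For part (i), let $Q=d/(200\rho)$, so that $1\le Q\le Kn^2$. If $Q<n^2$, take $g=1$ and $n'=\lfloor\sqrt Q\rfloor$. Otherwise take $n'=n$ and $g=\lfloor Q/n^2\rfloor$. In both cases $Q/4\le gn'^2\le Q$.

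Give each vector one record with loss $-\frac\sigma{2\sqrt d}\langle X,w\rangle$, and give all other records zero loss. These data are $\sigma$-coherent. Lemma 5 with $\epsilon=\rho$ gives

$$\mathcal E^*\ge\frac{\sigma D}{12}\cdot\frac{gn'\sqrt{K'}}{Kn}\ge\frac{c\,\sigma D}{\sqrt{Kb}}.$$

In all remaining instances each user holds $n$ identical records, so the data are $0$-coherent.

Suppose $\bar B\le1/200$. Take $n'=1$ and $g=\lfloor1/(200\bar B)\rfloor\le K$. Give each grouped user $n$ copies of $-\frac G{\sqrt d}\langle X,w\rangle$, and give the other users zero loss. Lemmas 4 and 5 give

$$\mathcal E^*\ge c\,GD/\sqrt{K\bar B}.\tag{20}$$

### 2. The exponential term

Let the $X_k$ be independent and uniform on $[-1,1]^d$. Give user $k$ the loss $-\frac G{\sqrt d}\langle X_k,w\rangle$, and put $S=\sum_kX_k$. Let $S_\perp$ be the component of $S$ orthogonal to $\hat w$, or to $e_1$ if $\hat w=0$. The excess risk is at least

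$$\frac{GD}{K\sqrt d}\,\mathbb E\frac{\|S_\perp\|^2}{2\|S\|}\ge\frac{GD}{K\sqrt d}\cdot\frac{(\mathbb E\|S_\perp\|)^2}{2\sqrt{Kd}}.$$

The entropy power inequality [25] states that $h(K^{-1/2}\sum_kY_k)\ge\frac1K\sum_kh(Y_k)$ for independent vectors $Y_k$. Apply it conditionally on $\Pi$ and use (19). This gives $h(S\mid\Pi)\ge\frac d2\log K-\bar Bd$.

Any random vector $Y\in\mathbb R^j$ satisfies $h(Y)\le j\log(C\,\mathbb E\|Y\|/\sqrt j)$, by comparison with the density proportional to $e^{-j\|y\|/\mathbb E\|Y\|}$. Applying this to the two components of $S$ gives

$$h(S\mid\Pi)\le(d-1)\log\big(C\,\mathbb E\|S_\perp\|/\sqrt d\big)+\log\big(C\sqrt{Kd}\big).$$

For $d\ge2$ it follows that $\mathbb E\|S_\perp\|\ge c\sqrt{Kd}\,e^{-2\bar B}$. Hence

$$\mathcal E^*\ge c\,GD\,e^{-B^+}/\sqrt K.\tag{21}$$

Together, (20) and (21) prove part (ii) when $B^+\le1$. They also give its exponential term when $B^+>1$.

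### 3. The polynomial term

Let $B=B^+>1$ and $L>0$. Use only the first $K\lfloor d/K\rfloor\ge d/2$ coordinates, and call their number $d$ from now on. By (19), the information hypothesis of Theorem 4 holds for the projections $P_k$ used below.

**Lemma 6.** *If $T\ge2$ is an integer, $T^2\le d$ and $d\ge C\log K$, then with probability at least $3/4$ there is a vector $v$ with*

$$\langle e_1,v\rangle=T,\qquad\|v\|^2\le T^3,\qquad\sum_k\|P_kv\|^2\le C_2T,\quad\text{where }C_2=2560.$$

*Proof.* Let $P_k$ project onto the row space of the $k$-th row block $\Xi_k$ of a $d\times d$ standard Gaussian matrix $\Xi$. Gaussian bidiagonalization [26] gives orthonormal bases $(v_j)$ and $(u_j)$ with $v_1=e_1$ and

$$\Xi v_j=a_ju_j+a'_{j-1}u_{j-1},\qquad a_j\sim\chi_{d-j+1},\quad a_j'\sim\chi_{d-j},\quad a_0'=0.$$

Take $v=\sum_{j=1}^T(-1)^{j-1}(T-j+1)v_j$. Since $\mathbb E(\chi_i-\sqrt i)^2\le2$, we have $\mathbb E(a_j-a_j')^2\le15$. Therefore

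$$\mathbb E\|\Xi v\|^2=\sum_{j=1}^T\mathbb E\big(a_j+(T-j)(a_j-a_j')\big)^2\le32Td.$$

So $\|\Xi v\|^2\le160Td$ with probability at least $4/5$.

The least singular value of $\Xi_k$ is below $\sqrt d-\sqrt{d/K}-t$ with probability at most $e^{-t^2/2}$ [27]. All $K$ of these values thus exceed $\sqrt d/4$ with probability at least $19/20$. On that event $\|P_kv\|^2\le16\|\Xi_kv\|^2/d$. ∎

Set

$$T=\lceil2C_1^2C_2B\rceil,\quad\lambda=\min\{L,G\sqrt KB/D\},\quad\gamma=\frac{C_2\lambda D}{KT^{3/2}},\quad u_0=C_1\gamma\sqrt{KB}.$$

Then $u_0^2\le C_2\lambda^2D^2/(2KT^2)$, and so $\gamma\le u_0\le G/2$. Let $H(t)=\max_{0\le u\le G/2}\{ut-u^2/(2\lambda)\}$ be the Huber function. Give user $k$ $n$ copies of the loss

$$f_k(w)=H(\|P_kw\|)-\gamma\langle e_1,w\rangle.$$

This loss is convex, $G$-Lipschitz and $L$-smooth.

On the event of Theorem 4,

$$F(\hat w)\ge\frac1K\sum_k\big(H(\|P_k\hat w\|)-u_0\|P_k\hat w\|\big)\ge-\frac{u_0^2}{2\lambda}\ge-\frac{C_2\lambda D^2}{4KT^2}.$$

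On the event of Lemma 6, the point $Dv/T^{3/2}$ lies in $\mathcal W$. Since $H(t)\le\lambda t^2/2$,

$$F^*\le\frac{C_2\lambda D^2}{2KT^2}-\frac{\gamma D}{\sqrt T}=-\frac{C_2\lambda D^2}{2KT^2}.$$

Both events hold together with probability at least $1/2$, and the excess risk is never negative. Hence

$$\mathcal E^*\ge\frac{C_2\lambda D^2}{8KT^2}\ge c\min\Big\{\frac{LD^2}{KB^2},\frac{GD}{\sqrt K\,B}\Big\}.$$

With (21), this completes the proof of part (ii). ∎
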